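# Subsampled cubic regularization with learned sample sizes: optimal complexity with and without function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-sum composite problems with $N$ components, in which the Hessian of the $i$-th component is $L_i$-Lipschitz. We give a subsampled cubic regularization method that learns a sampling rate for each component and returns a certified $\varepsilon$-stationary point. The leading term of its cost is $N^{3/4}\bar L_{2/5}^{1/2}\Delta\varepsilon^{-3/2}$, where $\Delta$ bounds the initial gap and $\bar L_{2/5}$ is the power mean of order $2/5$ of the $L_i$. This improves the best known bound by a factor of up to $N$. For every $(L_1,\dots,L_N)$, we determine the optimal complexity up to absolute constants in three settings: known constants, unknown constants with function values, and unknown constants without function values. The three complexities are polynomially separated.

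**Keywords:** Cubic regularization method, Subsampling, Composite optimization, Oracle complexity, Lower bounds.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

with $C^2$, possibly nonconvex, components $f_i$ and a proper closed convex function $h$. We suppose that $F\ge F_{\rm low}$ on $Q:=\operatorname{dom}h$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)+h'(x)\|\le\varepsilon$ for some $h'(x)\in\partial h(x)$. An *oracle call* returns the value, gradient and Hessian of one component at one point. Throughout, $\Delta>0$ is an upper bound on $F(x_0)-F_{\rm low}$.

The complexity theory of cubic regularization goes back to Nesterov and Polyak [10]. Gonçalves [7] proposed a version for (1) that needs no Lipschitz constant and uses separate samples for values, gradients and Hessians. If the errors in the sampled values are summable, its main theorem gives $\mathcal O((N/m)^{3/2}\varepsilon^{-3/2})$ iterations to reduce a *subsampled* stationarity measure to $\varepsilon$. Here $m$ is the smallest initial sample size. Each iteration evaluates at least $m$ components, so this guarantee is at best $\mathcal O(N\varepsilon^{-3/2})$ calls. Deterministic methods cannot improve that order [5].

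Randomized methods can. For $h\equiv0$, the factor $N$ was reduced to $N^{4/5}$ in [18] and to $N^{3/4}$ in [14, 17], up to logarithms. Wu et al. [15] proved that the optimal complexity is

$$\Theta\big(N+N^{3/4}L^{1/2}\Delta\varepsilon^{-3/2}\big),\tag{2}$$

where $L$ is a known common, or mean-square, Lipschitz constant of the component Hessians. (The smaller power of $N$ reported in [11] requires Lipschitz gradients as well.) For individual constants $L_i$, write $\bar L_q:=(\frac1N\sum_iL_i^q)^{1/q}$. The upper bound in (2) then applies with $L=\bar L_2$.

Here we replace $\bar L_2$ by $\bar L_{2/5}$ in the leading term. We do so for composite problems, for the true stationarity measure, with no assumption on sampling errors and no knowledge of the $L_i$ or of $\Delta$. Learning the constants adds a term of order at most $\varepsilon^{-6/5}$, which we determine up to an absolute factor. We also settle a question suggested by the separate function samples of [7], namely what function values are worth. If the $L_i$ are known, function values can be dropped at no cost. If they are unknown, dropping function values can multiply the optimal cost by $N^{2/3}$.

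Several ingredients come from earlier work. Hessian-corrected gradient differences appear in [14, 17, 18], recursive estimators in [6], their arrangement on a binary tree in [1], and randomized depths in [13]. Epochs of capped cubic steps, verified by a full evaluation, are used in [15]. Our subproblem conditions adapt those of [7], and the count of successful iterations follows the approach of [3]. For nonuniform and adaptive sampling in first-order methods see [9, 16], and for regularization without function values see [8]. The lower bounds use chains of hidden directions [2] and the idea of spreading a direction over many components [12, 15]. That function values can help in one dimension was shown in [4].

Section 2 describes the method and states the results, which are proved in Subsections 2.1 and 2.2. Section 3 compares the bounds on examples, and Section 4 concludes.

## 2 The method and its complexity analysis

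Put $\phi_i:=f_i/N$, and let $T_{i,x}$ be the second-order Taylor polynomial of $\phi_i$ at $x$. For a finite set $X$, let $\rho_i(X)$ be the least $\rho\ge0$ such that

$$\|\nabla^j(\phi_i-T_{i,x})(y)\|\le\rho\|y-x\|^{3-j},\qquad x,y\in X,\quad j=0,1,2.\tag{3}$$

This number is computable from oracle calls on $X$.

Let $M$ be the power of two in $[16N,32N)$, and set $p_j:=2^{-3j/2}$. Given a power of two $m_i\le M$, let $\bar\jmath_i:=\log_2(M/m_i)$. For $0\le j\le\bar\jmath_i$, let $G_{i,j}$ be the set of multiples of $M/(m_i2^j)$ in $\{0,\dots,M\}$. We write $[k]_{i,j}$ for the largest element of $G_{i,j}$ not exceeding $k$. The *level* of $k$ for component $i$ is the least $j$ with $k\in G_{i,j}$. All random draws below use fresh, independent randomness.

**Algorithm 1.**

**S0.** Choose $x_0\in Q$, $\varepsilon>0$ and $\ell_0>0$. Set $\mu_i:=0$ for all $i$, and $t:=0$.

**S1.** Let $r_i$ be the rank of $\mu_i$ in nonincreasing order, with ties broken by index. Let $m_i$ be the least power of two such that (with $0/0:=0$)

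$$m_i\ge\max\Big\{1,\ \frac{N\mu_i^{2/5}}{\sum_l\mu_l^{2/5}},\ \frac N{r_i^{5/4}}\Big\}.\tag{4}$$

Set $R_i:=\ell_t/m_i$, $s:=\ell_t/M$ and $y_0:=x_t$.

**S2.** For $k=0,\dots,M-1$, perform S2.1 and S2.2.

**S2.1.** For each $i$, let $j$ be the level of $k$. If $j=0$, evaluate $f_i$ at $y_k$ and set $c_{i,k}:=0$. Otherwise draw $\xi_{i,k}\sim{\rm Bernoulli}(p_j)$ and, if $\xi_{i,k}=1$, evaluate $f_i$ on $X_{i,k}:=\{y_{[k]_{i,l}}:0\le l\le j\}$. With $k^-:=[k]_{i,j-1}$, set

$$c_{i,k}:=c_{i,k^-}+\frac{\xi_{i,k}}{p_j}D_{i,k},\qquad D_{i,k}:=\nabla\phi_i(y_k)-\nabla\phi_i(y_{k^-})-\nabla^2\phi_i(y_{[k]_{i,0}})(y_k-y_{k^-}).$$

**S2.2.** Form the models

$$q_k(y):=\sum_i\big(T_{i,y_{[k]_{i,0}}}(y)+\langle c_{i,k},y\rangle\big),\qquad \mathcal M_k(y):=q_k(y)-q_k(y_k)+\frac{\varepsilon}{3s^2}\|y-y_k\|^3.$$

Find $y_{k+1}$ with $\|y_{k+1}-y_k\|\le s$ and $\mathcal M_k(y_{k+1})+h(y_{k+1})\le h(y_k)$. Call the step *short* if $\|y_{k+1}-y_k\|<s/2$. A short step must also satisfy $\|\nabla\mathcal M_k(y_{k+1})+h'(y_{k+1})\|\le\varepsilon/4$ for some $h'(y_{k+1})\in\partial h(y_{k+1})$.

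**S3.** If at least $M/2$ steps are short, choose one of them, $k_*$, uniformly. Evaluate all components at the *test point* $\bar y:=y_{k_*+1}$. If $\|\nabla f(\bar y)+h'(\bar y)\|\le\varepsilon$, stop and return $\bar y$.

**S4.** For each $i$, draw $J_i\in\{0,\dots,\bar\jmath_i\}$ with $\mathbb P(J_i\ge j)=p_j$. Draw also a uniform point $Y_i$ on a uniformly chosen segment $[y_k,y_{k+1}]$. Evaluate $f_i$ at $Y_i$ and at every $y_a$ with $a\in G_{i,J_i}$. Let $\kappa_i$ be the value of $\rho_i$ on the set of all points where $f_i$ was evaluated in this iteration. Set $\mu_i:=\max\{\mu_i,\kappa_i\}$.

**S5.** If $F(y_M)\le F(x_t)-\varepsilon\ell_t/96$ (a *success*), set $(x_{t+1},\ell_{t+1}):=(y_M,2\ell_t)$. Otherwise (a *failure*), set $(x_{t+1},\ell_{t+1}):=(x_t,\ell_t/2)$. Increase $t$ and go to S1.

Put $\delta:=10^{-5}$. An iteration is *quiet* if $\sum_i\kappa_i^2R_i^4<\delta^2\varepsilon^2$, and *loud* otherwise.

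**Algorithm 2 (no function values).** Given $K\ge1$ and $\Delta$, run Algorithm 1 with three changes. Omit $j=0$ from (3). Keep $\ell_t$ equal to

$$\ell_*:=\frac{\sqrt\delta\,\Delta}{2\varepsilon K}.\tag{5}$$

In S5, set $x_{t+1}:=y_M$ if the iteration is quiet and has no test point, and $x_{t+1}:=x_t$ otherwise.

**Remark 1** (i) A minimizer of $\mathcal M_k+h$ over the ball satisfies S2.2, but global minimization is not required. (ii) The model $\mathcal M_k$ does not involve values of the $f_i$, so Algorithm 2 never uses them. (iii) Step S4 searches for components whose constants are underestimated. The last term in (4) limits how often such components can spoil an iteration.

Our smoothness assumption is the following. Assumption (A1) of [7] is the case $L_i\equiv L$.

**(A1)** For each $i$, the Hessian $\nabla^2f_i$ is Lipschitz continuous on $\mathbb R^n$ with constant $L_i\ge0$.

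Let $\lambda_i:=L_i/N$, $S:=\sum_i\lambda_i^{2/5}$ and $a_i(\ell):=\lambda_i\ell^2/\varepsilon$. For $\nu\in\{0,1\}$, define

$$B_\nu(\ell):=\sum_i\min\{a_i(\ell)^\nu,a_i(\ell)^2\},\qquad\Gamma_\nu:=\inf_{\ell>0}\Big\{\frac\Delta{\varepsilon\ell}+B_\nu(\ell)\Big\},$$

$$K_*:=1+\frac{\Delta S^{5/4}}{N\varepsilon^{3/2}},\qquad K_\nu:=K_*+\Gamma_\nu.$$

Note that $NK_*=N+N^{3/4}\bar L_{2/5}^{1/2}\Delta\varepsilon^{-3/2}$. All implied constants below are absolute.

**Theorem 1** *Assume (A1). In each case below, the method returns an $\varepsilon$-stationary point of (1) almost surely.*

*(a) Algorithm 2, started with $\mu_i=\lambda_i$ and $K=K_*$, makes $\mathcal O(NK_*)$ calls in expectation.*

*(b) Algorithm 1 makes $\mathcal O\big(NK_0+N|\log(\varepsilon\ell_0K_0/\Delta)|\big)$ calls in expectation.*

*(c) Algorithm 2, started with $\mu_i=0$ and any $K\ge K_1$, makes $\mathcal O(NK)$ calls in expectation.*

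The next theorem shows that these bounds are optimal for every vector of constants.

**Theorem 2** *Fix $N$, $L_1,\dots,L_N\ge0$ and $\Delta,\varepsilon>0$. Consider a randomized algorithm that knows these numbers and has a fixed budget of calls. Suppose that it finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance, of any dimension, with $h\equiv0$, $f(0)-\inf f\le\Delta$ and the smoothness specified below. Then its budget is*

*(a) $\Omega(NK_*)$, if the instances satisfy (A1);*

*(b) $\Omega(NK_0)$, if they satisfy (A1) after an unknown permutation of the components;*

*(c) $\Omega(NK_1)$, if in (b) the oracle returns only gradients and Hessians.*

**Corollary 3** *The optimal budgets in the three settings are $\Theta(NK_*)$, $\Theta(NK_0)$ and $\Theta(NK_1)$. Each is*

$$\mathcal O\Big(N+N^{3/4}\bar L_{2/5}^{1/2}\Delta\,\varepsilon^{-3/2}+N^{4/5}\bar L_2^{2/5}\Delta^{4/5}\varepsilon^{-6/5}\Big),\tag{6}$$

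*and (6) is at most a constant multiple of (2) with $L=\bar L_2$.*

**Remark 2** For the bound $\mathcal O(NK_1)$ it suffices to know $\Delta$. Run Algorithm 2 from $x_0$ with $K=1,2,4,\dots$, and interrupt each run after $CNK$ calls, where $C$ is a large absolute constant. By Markov's inequality, each run with $K\ge K_1$ finishes with probability at least $3/4$.

### 2.1 Proof of Theorem 1

By (A1), we always have $\kappa_i,\mu_i\le\lambda_i$. In the first two lemmas we fix an iteration, condition on its past, and write $\ell=\ell_t$. For the analysis, we perform S4 even if S3 stops. Define

$$e_f:=\frac1\ell\Big|f(y_M)-f(y_0)-\sum_k\big(q_k(y_{k+1})-q_k(y_k)\big)\Big|,\qquad e_g:=\|\nabla f(\bar y)-\nabla q_{k_*}(\bar y)\|,$$

with $e_g:=0$ if there is no test point.

**Lemma 4** *An iteration makes $\mathcal O(N)$ calls in expectation. If it has a test point and $e_g\le\varepsilon/2$, the method stops. If it has no test point, then $F(y_M)-F(y_0)\le\ell(e_f-\varepsilon/48)$.*

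*Proof* Since $\sum_{r\ge1}r^{-5/4}\le5$, (4) gives $\sum_im_i\le14N\le M$. The expected number of calls to $f_i$ is $\mathcal O(m_i\sum_j(j+1)2^jp_j)=\mathcal O(m_i)$.

A short step satisfies $\|\nabla q_k(y_{k+1})+h'(y_{k+1})\|\le\varepsilon/4+\varepsilon/4$, which gives the second claim. No step increases $q_k+h$, and a step that is not short decreases it by at least $\varepsilon s/24$. Without a test point there are more than $M/2$ such steps. □

The central estimate says that quiet iterations are accurate, although the $\kappa_i$ may be far below the true constants.

**Lemma 5** *Let $\mathcal E$ be the event that the iteration is quiet. Then $\mathbb E[e_g1_{\mathcal E}]\le80\delta\varepsilon$. In Algorithm 1, $\mathbb E[e_f1_{\mathcal E}]\le80\delta\varepsilon$. In Algorithm 2,*

$$\mathbb E[e_f1_{\mathcal E}]\le80\delta\varepsilon+\mathbb E\sum_{i:\,\kappa_iR_i^2\ge\delta\varepsilon}\lambda_iR_i^2.\tag{7}$$

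*Proof* Put $\hat\rho_i(X):=\min\{1,R_i^2\rho_i(X)/(\delta\varepsilon)\}$ and

$$u^k_{i,j}:=\hat\rho_i(\{y_a:a\in G_{i,j},\,a\le k\}),\qquad u_{i,j}(y):=\hat\rho_i(\{y_a:a\in G_{i,j}\}\cup\{y\}).$$

These numbers are nondecreasing in $j$ and $k$, and $u^M_{i,j}=u_{i,j}(y_0)\le u_{i,j}(y)$. For either family, with the corresponding superscript or argument, set

$$U_i:=\sum_j2^{-j}u_{i,j},\qquad Z:=\sum_{i,j}p_ju_{i,j}^2.$$

Since $\sum_{j\ge0}4^{-j}/p_j\le4$, the Cauchy–Schwarz inequality gives $\sum_iU_i^2\le4Z$.

*Step 1: a large $Z$ is detected.* Let $\mathcal F$ be the history before S4. Let $\bar Z$ be the mean of $Z(Y)$ given $\mathcal F$, where $Y$ is distributed as the $Y_i$. We claim that

$$\mathbb P(\mathcal E\mid\mathcal F)\le e^{1-Z'/4},\qquad \mathbb E[Z'1_{\mathcal E}]\le4,\qquad\text{for }Z'\in\{Z^M,Z(\bar y),\bar Z\}.\tag{8}$$

Here $Z(\bar y):=0$ if there is no test point. Consider $V:=\sum_iu_{i,J_i}(\cdot)^2$, with argument $y_0$, $\bar y$ or $Y_i$, respectively. Given $\mathcal F$, its terms are independent and lie in $[0,1]$. Its mean is at least $Z'/2$, because $\mathbb P(J_i=j)\ge p_j/2$. On $\mathcal E$ we have $V<1$. Using $e^{-v}\le1-v/2$ on $[0,1]$, we get

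$$\mathbb P(V<1\mid\mathcal F)\le e\,\mathbb E[e^{-V}\mid\mathcal F]\le e^{1-Z'/4}.$$

The second bound in (8) follows from $ze^{1-z/4}\le4$.

*Step 2: the sampling noise.* For $k$ of level $j\ge1$, let $I_{i,k}$ be the indicator of $\hat\rho_i(X_{i,k})<1$. It is determined before the variables $\xi_{\cdot,k}$ are drawn. On $\mathcal E$ we have $\xi_{i,k}=\xi_{i,k}I_{i,k}$.

Suppose that $I_{i,k}=1$. For $1\le l\le j$, the points with indices $[k]_{i,l-1}$ and $[k]_{i,l}$ are at distance at most $R_i2^{-l}$. They satisfy (3) with $\rho=\delta\varepsilon u^k_{i,l}/R_i^2$. Using the Hessian inequality for $l<j$ and the gradient inequality for $l=j$, we obtain

$$I_{i,k}\|D_{i,k}\|\le\delta\varepsilon2^{-j}U_i^k.\tag{9}$$

For any $k<M$, let $C_i(k)$ be the set of indices $[k]_{i,l}$ lying outside $G_{i,0}$. Its elements $a$ have distinct levels $j(a)$, and $c_{i,k}=\sum_{a\in C_i(k)}\xi_{i,a}D_{i,a}/p_{j(a)}$. Define

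$$W_k:=\sum_i\sum_{a\in C_i(k)}\Big(\frac{\xi_{i,a}}{p_{j(a)}}-1\Big)I_{i,a}D_{i,a}.$$

Fix $z\ge0$ and multiply each term by $1\{Z^a\le z\}$. This does not change $W_k$ on $\{Z^M\le z\}$. The modified terms are martingale differences, hence orthogonal. With $\hat k$ the last index such that $Z^{\hat k}\le z$, (9) gives

$$\mathbb E\big[\|W_k\|^21\{Z^M\le z\}\big]\le\delta^2\varepsilon^2\sum_{j\ge1}2^{-j/2}\;\mathbb E\sum_i(U_i^{\hat k})^2\le10z\delta^2\varepsilon^2.$$

Integration against $\frac14e^{-z/4}dz$ yields $\mathbb E[\|W_k\|^2e^{-Z^M/4}]\le40\delta^2\varepsilon^2$. Hence $\mathbb E[\|W_k\|\min\{1,e^{1-Z^M/4}\}]\le11\delta\varepsilon$. Given the history before S3, each index is chosen as $k_*$ with probability at most $2/M$. By (8), therefore,

$$\mathbb E[\|W_k\|1_{\mathcal E}]\le11\delta\varepsilon,\qquad\mathbb E[\|W_{k_*}\|1_{\mathcal E}]\le22\delta\varepsilon,\tag{10}$$

where $W_{k_*}:=0$ if there is no test point.

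*Step 3: the bias.* Work on $\mathcal E$, so that $u^M_{i,0}<1$ for all $i$. For $y\in[y_k,y_{k+1}]$,

$$\nabla q_k(y)=W_k+\sum_iv_i(y),\qquad v_i(y):=\nabla T_{i,y_{[k]_{i,0}}}(y)+\sum_{a\in C_i(k)}I_{i,a}D_{i,a}.$$

Take any $d$ with $u^M_{i,d}<1$, and put $b:=[k]_{i,d}$. The terms of level at most $d$ have $I_{i,a}=1$. Together with the Taylor term, they telescope to

$$\nabla\phi_i(y_b)+\nabla^2\phi_i(y_{[k]_{i,0}})(y-y_b).$$

The Hessian here is within $\delta\varepsilon U_i^M/R_i$ of $\nabla^2\phi_i(y_b)$, and $\|y-y_b\|\le R_i2^{-d}$. By (9), the terms of higher level have total norm at most $\delta\varepsilon2^{-d}U_i^M$. Thus

$$\|v_i(y)-\nabla T_{i,y_b}(y)\|\le2\delta\varepsilon2^{-d}U_i^M.\tag{11}$$

Let $d_i(y)$ be the largest $j$ with $u_{i,j}(y)<1$, or $0$ if there is none. If all $u_{i,j}(y)$ are below $1$, then $2^{-d_i(y)}=m_i/M$. Otherwise $4^{-d_i(y)}\le3p_j$ for the first $j$ with $u_{i,j}(y)=1$. Hence $\sum_i4^{-d_i(y)}\le1+3Z(y)$, and Cauchy–Schwarz gives

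$$\sum_i2^{-d_i(y)}U_i(y)\le1+4Z(y).\tag{12}$$

Apply (11) with $d=d_i(y)$. The error $\|\nabla\phi_i(y)-\nabla T_{i,y_b}(y)\|$ is at most $\delta\varepsilon4^{-d}u_{i,d}(y)\le\delta\varepsilon2^{-d}U_i(y)$ if $u_{i,0}(y)<1$. It is at most $\lambda_iR_i^2$ in any case. Consequently,

$$\|\nabla f(y)-\nabla q_k(y)\|\le\|W_k\|+3\delta\varepsilon(1+4Z(y))+\sum_{i:\,u_{i,0}(y)=1}\lambda_iR_i^2.\tag{13}$$

*Step 4: conclusion.* For $y=\bar y$, the last sum in (13) is empty on $\mathcal E$. So (8) and (10) give $\mathbb E[e_g1_{\mathcal E}]\le(22+51)\delta\varepsilon$.

Each step has length at most $\ell/M$, so $e_f$ is at most the mean of the left side of (13) over $y=Y$. Moreover, $u_{i,0}(Y_i)=1$ implies $\kappa_iR_i^2\ge\delta\varepsilon$. With (8) and (10), this proves (7).

For Algorithm 1, integrate (11) along the path with the fixed depths $d=d_i(y_0)$. The increments of $T_{i,y_b}$ telescope on each of the $m_i2^d$ cells of $G_{i,d}$. By the case $j=0$ of (3), their sum on a cell is within $\delta\varepsilon u^M_{i,d}R_i8^{-d}$ of the increment of $\phi_i$. These errors total at most $\ell\delta\varepsilon2^{-d}U_i^M$. By (12), on $\mathcal E$,

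$$e_f\le\frac1M\sum_k\|W_k\|+3\delta\varepsilon(1+4Z^M).$$

Now apply (8) and (10). □

For $K\ge K_*$, take $\ell_*$ from (5) and put

$$b_i:=\frac{\mu_i\ell_*^2}{\delta\varepsilon}\le\bar b_i:=\frac{\lambda_i\ell_*^2}{\delta\varepsilon}=\frac14a_i\Big(\frac\Delta{\varepsilon K}\Big).$$

By (4) and the definition of $K_*$, every iteration satisfies

$$\sum_i\frac{b_i^2}{m_i^4}\le\frac1{N^4}\Big(\sum_i\bar b_i^{2/5}\Big)^5\le\frac1{16}.\tag{14}$$

If $K\ge K_\nu$, some $\ell$ has $\Delta/(\varepsilon\ell)+B_\nu(\ell)\le K$. Then $\ell\ge\Delta/(\varepsilon K)$, and monotonicity of $B_\nu$ gives

$$\sum_i\min\{\bar b_i^\nu,\bar b_i^2\}\le K.\tag{15}$$

**Lemma 6** *If $K\ge K_0$, at most $25K$ iterations with $\ell_t\le\ell_*$ are loud.*

*Proof* In such an iteration, the updated values $b_i^+$ satisfy $\sum_i(b_i^+)^2/m_i^4\ge1$. By (14), the indices with $b_i^+>2b_i$ contribute at least $3/4$. Split these indices into $I_1$, where $b_i<1/2$, and $I_2$, where $b_i\ge1/2$.

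Suppose that $I_1$ contributes at least $1/4$. Then the nondecreasing quantity $\sum_i\min\{1,b_i^2\}$ grows by at least $\frac34\sum_{I_1}\min\{1,(b_i^+)^2\}\ge3/16$. By (15), this happens at most $16K/3$ times.

Otherwise $I_2$ contributes at least $1/2$. By (15), its indices have rank at most $4K$, so they have $m_i\ge N(4K)^{-5/4}$. Hence

$$\sum_{I_2}(b_i^+)^{2/5}\ge\Big(\sum_{I_2}(b_i^+)^2\Big)^{1/5}\ge\frac{2^{-1/5}N^{4/5}}{4K}.$$

The nondecreasing quantity $\sum_ib_i^{2/5}$ grows by at least $1-2^{-2/5}$ times this amount, hence by at least $N^{4/5}/(19K)$. By (14), it never exceeds $N^{4/5}$. So this case occurs at most $19K$ times. □

*Proof of Theorem 1* Truncate the run at an arbitrary finite horizon, and let $T$ be the number of iterations performed. By Lemma 4 and monotone convergence, it suffices to bound $\mathbb ET$ uniformly in the horizon.

(b) Take $K=K_0$ and $n_t:=\lceil\log_2(\ell_t/\ell_*)\rceil$. Since $F(x_t)$ is nonincreasing, there are at most $192\Delta/(\varepsilon\ell_*)=\mathcal O(K)$ successes with $n_t\ge0$. Only these raise $(n_t)_+$, and each failure with $n_t\ge1$ lowers it. So there are $\mathcal O(K+|n_0|)$ such failures.

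Each success with $n_t\le0$ lowers $(1-n_t)_+$, which only failures raise. If $T'$ denotes the number of failures with $n_t\le0$, it follows that

$$T\le\mathcal O(K+|n_0|)+2T'.\tag{16}$$

By Lemma 4, a failure requires $e_g>\varepsilon/2$ or $e_f>\varepsilon/96$. By Lemma 5, a quiet failure has conditional probability at most $80\delta(2+96)<1/8$. Lemma 6 then gives $\mathbb ET'\le25K+\mathbb ET/8$. Thus $\mathbb ET=\mathcal O(K+|n_0|)$.

(c) Suppose that $\kappa_iR_i^2\ge\delta\varepsilon$ in some iteration. Then $\bar b_i\ge b_i^+\ge m_i^2\ge1$. By (14), all later values of $m_i$ are at least twice the current one. Since $\lambda_iR_i^2=\delta\varepsilon\bar b_i/m_i^2$, the sums in (7) total at most

$$\tfrac43\delta\varepsilon\sum_{i:\,\bar b_i\ge1}\bar b_i\le2\delta\varepsilon K$$

over the whole run, by (15). Let $T_a$ count the iterations that accept $y_M$. Summing Lemma 4 over them and using $F\ge F_{\rm low}$ gives

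$$\frac{\mathbb ET_a}{48}\le\frac\Delta{\varepsilon\ell_*}+80\delta\,\mathbb ET+2\delta K.$$

Every other iteration is loud, or stops, or is quiet with $e_g>\varepsilon/2$. Lemmas 5 and 6 give $\mathbb ET\le\mathbb ET_a+25K+1+160\delta\,\mathbb ET$. Since $4000\delta<1$, we obtain $\mathbb ET=\mathcal O(K)$.

(a) Now $b_i=\bar b_i$ throughout. By (14), no iteration is loud and the sums in (7) are empty. The argument for (c) applies without (15) or Lemma 6. □

**Remark 3** Algorithm 1 also attains (2) under the mean-square assumption of [15], up to the additive logarithmic term caused by $\ell_0$. That assumption reads $\sum_i\|\nabla^2\phi_i(x)-\nabla^2\phi_i(y)\|^2\le\Lambda^2\|x-y\|^2$, with $\Lambda=L/\sqrt N$.

Components with equal $m_i=m$ share their grids. For these, $\sum_i\|D_{i,a}\|^2\le\Lambda^2(\ell/m)^44^{-j(a)}$. Define $W_k$ with $I_{i,a}\equiv1$. Summing over $m$ and the levels gives $\mathbb E\|W_k\|^2\le3\Lambda^2\ell^4$. Also $\nabla q_k(y_k)=\nabla f(y_k)+W_k$, and $\|\nabla^2q_k-\nabla^2f\|\le2\sqrt N\Lambda\ell$ on the $k$-th segment. Hence $\mathbb Ee_f,\mathbb Ee_g\le5\Lambda\ell^2$.

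A failure therefore has probability below $1/8$ whenever $\Lambda\ell^2\le\delta\varepsilon$. Now apply (16) with $K=1+\Delta\Lambda^{1/2}\varepsilon^{-3/2}$.

### 2.2 Proof of Theorem 2 and Corollary 3

Auxiliary notation in this subsection is independent of Subsection 2.1. The letters $C,c,c_0,c_1,\dots$ denote positive absolute constants.

The bound $\Omega(N)$ follows as in [15]. Let every $f_i$ equal $\varepsilon^2x^2/\Delta$ on $\mathbb R$, and add $\pm2N\varepsilon x$ to one component, with uniform index and sign. The gap is $\Delta$, and the two signs give disjoint sets of $\varepsilon$-stationary points. With at most $N/10$ calls, the success probability is at most $1/10+1/2$.

It remains to prove the other terms, which we may assume exceed a large multiple of $N$. We order the constants so that $\lambda_1\ge\dots\ge\lambda_N$, and put $\lambda:=\sum_i\lambda_i$ and $\pi_i:=\lambda_i/\lambda$.

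Fix smooth functions on $\mathbb R$, bounded together with their derivatives, such that:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$;
- $\Theta$ is nondecreasing, vanishes on $(-\infty,0]$ and has $\Theta'\ge2$ on $[\frac12,1]$;
- $\psi$ is nonnegative and nondecreasing, with $\psi'\ge2$ on $[-2,1]$;
- $0\le\beta\le1$, $\beta=1$ on $[-1,1]$, and $\operatorname{supp}\beta\subset(-2,2)$;
- $\omega(v)=v$ on $[-1,1]$, and $|\omega'|\le1$.

For $e,\zeta\in\mathbb R^d$, put $b(\zeta):=(1+\|\zeta\|^2)^{1/2}$ and $z(e,\zeta):=2\langle e,\zeta\rangle-b(\zeta)$. For unit $e$, their $\zeta$-derivatives of orders one to three are bounded independently of $d$.

**Lemma 7** *If $\|e\|=1$, $\theta\ge0$ and $\|\nabla b-\theta\nabla_\zeta z\|\le1/4$ at $\zeta$, then $\theta<2$ and $z(e,\zeta)>-2$.*

*Proof* The first claim follows from $\|\nabla b\|<1\le\|\nabla_\zeta z\|$. If $z\le-2$, then $\|\zeta\|\ge1/3$ and $\langle\nabla_\zeta z,\zeta\rangle=z+1/b<0$. The radial component of $\nabla b-\theta\nabla_\zeta z$ is then at least $\|\zeta\|/b>1/4$. □

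**Simulation.** Our instances contain independent uniform unit vectors, each acting on its own block of $d$ variables. At each query, a rule that does not inspect the unknown vectors declares some of them *known*. A point is *generic* if $\langle e,\zeta\rangle\le\|\zeta\|/2$ for every vector $e$ that is still unknown and its block $\zeta$. This implies $z(e,\zeta)<0$.

We will check that, at a generic query, replacing the unknown vectors by $0$ does not change the reply. In the *simulated run*, this replacement is always made. There, conditionally on each query or on the output, the unknown vectors remain uniform. By Chebyshev's inequality, each violates genericity with probability at most $4/d$. So for large $d$, with probability at least $0.99$, all queries and the output are generic and the real and simulated runs coincide.

**First construction.** Fix an integer $T\ge1$ and a finite family of *shares* $\alpha$. A share has an owner in $\{1,\dots,N\}$, a weight $w_\alpha\in(0,1]$, a center $\tau_\alpha$ and a width $R_\alpha>0$. Its *window* is $I_\alpha:=[\tau_\alpha-2R_\alpha,\tau_\alpha+2R_\alpha]$. Let $\mathcal A_t$ be the set of shares with $[t-1,t]\subset[\tau_\alpha-R_\alpha,\tau_\alpha+R_\alpha]$. For all $1\le t\le T$, $\tau\in\mathbb R$ and $i$, we require

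$$\sum_{\alpha\in\mathcal A_t}w_\alpha^2\ge\frac12,\quad\sum_{I_\alpha\ni\tau}w_\alpha^2\le5,\quad\sum_{I_\alpha\ni\tau}w_\alpha^{3/2}\le5T,\quad\sum_{I_\alpha\ni\tau,\ i\text{ owns }\alpha}\frac{w_\alpha}{R_\alpha^2}\le c_1\pi_i.\tag{17}$$

We also fix numbers $0\le\gamma_i\le3\pi_i$ with sum $1$.

The variables are $\tau\in\mathbb R$ and blocks $y_\alpha,\zeta_t\in\mathbb R^d$, with hidden vectors $u_\alpha$ and $e_t$. Put $z_t:=z(e_t,\zeta_t)$, $z_0:=1$ and $\Phi(\tau):=\int_\tau^{\tau+1}\Psi$. For a small constant $\eta>0$, define

$$g_\alpha:=-w_\alpha R_\alpha\,\beta\Big(\frac{\tau-\tau_\alpha}{R_\alpha}\Big)\omega\Big(\frac{\langle u_\alpha,y_\alpha\rangle}{R_\alpha}\Big),\qquad\chi_t:=\Psi\Big(4\sum_{\alpha\in\mathcal A_t}w_\alpha^2\,\Psi\big(z(u_\alpha,y_\alpha/\sqrt{w_\alpha})\big)\Big),$$

$$\begin{aligned}G:={}&\sum_\alpha\frac{\sqrt{w_\alpha}}{10}\|y_\alpha\|^2+\int_0^\tau(2\Psi-1)\\&+\sum_{t=1}^T\Big\{\eta b(\zeta_t)-\Theta(z_t)-\Psi(z_t)\big[\psi(z_{t-1})+2\Phi(\tau-t)\big]-\eta\chi_t\beta(\tau-t)\Psi(z_{t-1})\psi(z_t)\Big\}.\end{aligned}$$

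Let $\hat\phi_i:=\gamma_iG+\sum_{i\text{ owns }\alpha}g_\alpha$ and $\hat f:=\sum_i\hat\phi_i$. The variable $\tau$ acts as a clock, and $\chi_t$ opens link $t$ once enough shares are aligned.

**Lemma 8** *For small absolute $\eta,c_1$ and $c_0:=\eta/4$:*

*(i) $\nabla^2\hat\phi_i$ is $C\pi_i$-Lipschitz, and $\hat f(0)-\inf\hat f\le CT$;*

*(ii) $\|\nabla\hat f\|\le c_0$ implies $z_T>1$.*

*Proof* (i) The third derivative of $g_\alpha$ has norm at most $Cw_\alpha/R_\alpha^2$ and vanishes for $\tau\notin I_\alpha$. The sum inside $\chi_t$ is block separable. Its first three derivatives have norms at most $C(\sum_{\mathcal A_t}w_\alpha^3)^{1/2}$, $C\max w_\alpha$ and $C\max w_\alpha^{1/2}$, all of which are bounded.

Near any point, all but at most five of the terms in braces depend only on $(\zeta_{t-1},\zeta_t)$. If $v_t$ denotes the $\zeta_t$-block of a direction $v$, with $v_0:=0$, then

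$$|\nabla^3G[v,v,v]|\le C\|v\|^3+C\sum_t(\|v_{t-1}\|+\|v_t\|)^3\le C'\|v\|^3.$$

Polarization and (17) give the Lipschitz bound.

For the gap, $g_\alpha+\sqrt{w_\alpha}\|y_\alpha\|^2/10$ vanishes at the origin and is at least $-\frac52w_\alpha^{3/2}1\{\tau\in I_\alpha\}$. The integral is at least $-1$, and $b\ge b(0)$. The remaining $\mathcal O(T)$ terms are bounded.

(ii) We have $\nabla_{\zeta_t}\hat f=\eta\nabla b-\theta_t\nabla z_t$, where $\theta_t$ is a sum of nonnegative terms. Lemma 7 gives $z_t>-2$ and $\theta_t<2\eta\le2$. The term $\Theta(z_t)$ then excludes $z_t\in[\frac12,1]$. For $t\ge2$, the term $\Psi(z_t)\psi(z_{t-1})$ excludes $z_{t-1}<\frac12$ together with $z_t>1$. So for some $m$ we have $z_1,\dots,z_m>1$ and $z_t<\frac12$ for $t>m$. Suppose that $m<T$.

Put $\nu_\alpha:=\|\nabla_{y_\alpha}\hat f\|$. The terms containing some $\chi_t$ contribute at most $C\eta w_\alpha^{3/2}\le w_\alpha/10$ to this gradient. Hence, with $\beta$ and $\omega'$ evaluated as in $g_\alpha$,

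$$\big\|\sqrt{w_\alpha}\,y_\alpha/5-w_\alpha\beta\omega'u_\alpha\big\|\le\nu_\alpha+w_\alpha/10.\tag{18}$$

By (17), (18) and Cauchy–Schwarz,

$$\Big|\partial_\tau\sum_\alpha g_\alpha\Big|\le C\sum_{I_\alpha\ni\tau}\frac{w_\alpha\|y_\alpha\|}{R_\alpha}\le C\sum_{I_\alpha\ni\tau}\frac{\sqrt{w_\alpha}}{R_\alpha}(w_\alpha+\nu_\alpha)\le C\sqrt{c_1}.$$

The derivatives of the terms containing $\Phi$ telescope, so

$$\partial_\tau\hat f=2\Psi(\tau-m)-1+\mathcal O(\eta+\sqrt{c_1}).$$

For small $\eta$ and $c_1$, this forces $\tau\in[m,m+1]$.

Let $\alpha\in\mathcal A_{m+1}$ satisfy $\nu_\alpha\le w_\alpha/10$. Then (18) gives $\|y_\alpha\|\le6\sqrt{w_\alpha}\le R_\alpha$, so $\beta=\omega'=1$. Therefore $\|y_\alpha/\sqrt{w_\alpha}-5u_\alpha\|\le1$. As $z(u_\alpha,\cdot)$ is $3$-Lipschitz, we get $z(u_\alpha,y_\alpha/\sqrt{w_\alpha})\ge7-\sqrt{26}>1$.

The other shares of $\mathcal A_{m+1}$ have $\sum w_\alpha^2\le100c_0^2\le1/4$. So $\chi_{m+1}=1$ and $\theta_{m+1}\ge2\eta$, a contradiction. □

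Set $f_i(x):=N(\varepsilon r/c_0)\hat\phi_i(x/r)$ with $r^2=C\varepsilon/(c_0\lambda)$. By Lemma 8, (A1) holds and every $\varepsilon$-stationary point has $z_T>1$. The gap is at most $\Delta$ provided that

$$T\le T_0:=c_2\Delta\lambda^{1/2}\varepsilon^{-3/2}.$$

A query *reads* $\alpha$ if it calls the owner of $\alpha$ with $\tau\in I_\alpha$. Call $t$ *open* if the shares of $\mathcal A_t$ read so far have $\sum w_\alpha^2>1/8$. Declare $u_\alpha$ known when $\alpha$ is read, and $e_t$ known when $1,\dots,t$ are all open.

Suppose that exactly $e_1,\dots,e_m$ are known. Near a generic query, $\Psi(z_t)=\Theta(z_t)=0$ for $t>m$, unread shares contribute nothing to any $\chi_t$, and $\chi_{m+1}=0$. Unread terms $g_\alpha$ of the queried component vanish there as well. So the simulation applies. It suffices to show that the simulated run opens every $t\le T$ with probability at most $1/4$.

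*Proof of Theorem 2(a)* We have $S^{5/4}\le N^{3/4}\lambda^{1/2}$. So if $T_0<2N^{1/4}$, then $NK_*=\mathcal O(N)$ and we are done. Otherwise take $T:=\lfloor T_0\rfloor$ and $\gamma_i:=\pi_i$. For $\lambda_i>0$, put

$$w_i^2:=\lambda_i^{2/5}/S,\qquad R_i^2:=5w_i/(c_1\pi_i).$$

Give component $i$ a share of weight $w_i$ and width $R_i$ centered at each multiple of $R_i$ for which the window meets $[0,T]$.

Each $\tau$ lies in at most five windows per component. Since $\sum w_i^2=1$ and $\sum w_i^{3/2}\le N^{1/4}\le T$, the last three conditions in (17) hold. A component with $R_i\ge1$ has a share in every $\mathcal A_t$. The others have $\sum w_i^2\le\sum w_i/R_i^2\le c_1$. So the first condition holds too.

A query reads at most five shares, and each lies in at most $2R_i$ sets $\mathcal A_t$. The product $w_i^2R_i=(5\lambda/c_1)^{1/2}S^{-5/4}$ does not depend on $i$. Opening every $t$ therefore takes at least $T/(80w_i^2R_i)=\Omega(\Delta S^{5/4}\varepsilon^{-3/2})$ calls. □

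*Proof of Theorem 2(b)* By (a), it suffices to prove $\Omega(N\Gamma_0)$. Let $\ell:=2\Delta/(\varepsilon\Gamma_0)$ and $w_i:=\min\{1,a_i(\ell)\}$. By the definition of $\Gamma_0$, we have $\sum_iw_i^2\ge\Gamma_0/2$. Evaluating the infimum at $(\varepsilon/\lambda)^{1/2}$ gives $\Gamma_0\le T_0/c_2+1$.

For a small $c_3$, put

$$P:=\lfloor c_3\Gamma_0\rfloor\ge1,\qquad R:=\lfloor T_0/(2P)\rfloor\ge1,\qquad T:=2PR.$$

Since $R\ge T_0/(4c_3\Gamma_0)$, a small $c_3$ also ensures $w_i\le c_1\pi_iR^2$.

The indices $i\equiv1\pmod3$ have $\sum\pi_i\ge1/3$. They carry $G$, with $\gamma_i$ proportional to $\pi_i$. The indices $i\equiv2\pmod3$ have $\sum w_i^2\ge(\Gamma_0/2-1)/3\ge3P/2$. From them we greedily form $P$ disjoint groups, each with $\sum w_i^2\in[\frac12,\frac32]$. Each member of group $p$ owns one share, with weight $w_i$, width $R$ and center $(2p-1)R$. All other components are zero.

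Each $\tau$ lies in the windows of at most three groups. Also $\sum_{I_\alpha\ni\tau}w_\alpha^{3/2}\le(5\sum_iw_i)^{1/2}\le R$. So (17) holds. Finally, permute the labels uniformly.

Call a share *early* if it is read by one of the first $\lfloor N/288\rfloor$ queries with $\tau$ in its window. Condition on everything except the position of its owner among the labels held by that owner and by the zero components. There are at least $N/3$ such labels. The simulated run does not depend on this position until the share is read. So the share is early with probability at most $1/96$, and $\mathbb E\sum_{\rm early}w_\alpha^2\le P/64$.

With at most $NP/1728$ calls, at least half of the groups receive at most $N/288$ queries in their window. Opening every $t$ then requires $\sum_{\rm early}w_\alpha^2>P/16$, which has probability at most $1/4$. □

*Proof of Theorem 2(c)* By (b), it suffices to prove $\Omega(N\Gamma_1)$. Let $\ell:=2\Delta/(\varepsilon\Gamma_1)$ and $a_i:=a_i(\ell)$, so that $B_1(\ell)\ge\Gamma_1/2$. If $B_0(\ell)\ge\Gamma_1/4$, monotonicity of $B_0$ gives $\Gamma_0\ge\Gamma_1/4$, and (b) applies.

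Otherwise $\sum_i\lfloor a_i\rfloor\ge\Gamma_1/8$. Hence either $\lfloor a_1\rfloor$ or $\sum_{i\text{ even}}\lfloor a_i\rfloor$ is at least $\Gamma_1/24$. Put $P:=\lfloor c\Gamma_1\rfloor\ge4$ for a small $c$.

In each case we construct components $\hat\phi_i$ with $Ca_i$-Lipschitz Hessians, whose sum $\hat f$ has gap at most $CP$. We show that reaching $\|\nabla\hat f\|\le1/4$ takes $\Omega(NP)$ calls. The scaling $f_i(x):=4N\varepsilon r\hat\phi_i(x/r)$, with $r=2\sqrt C\ell$, then gives (A1) and a gap of at most $\Delta$, which finishes the proof. Labels are again permuted uniformly.

*Case 1: $a_1\ge P$.* On $\mathbb R$, give every component the term $-x/N$. For a uniform residue $j_1$ modulo $P$, add to component $1$ the staircase

$$P\sum_{j\in\mathbb Z,\ j\equiv j_1}\big(\Psi(x-j)-\Psi(-j)\big).$$

Then $\hat f$ is $P$-periodic with gap at most $2P$. Its derivative is $-1$ outside the intervals $(j,j+1)$ with $j\equiv j_1$. Without function values, a query only tests one of the $NP$ equally likely pairs (label, residue). With at most $NP/4$ calls, the success probability is at most $1/4+1/P\le1/2$.

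*Case 2: $\sum_{i\text{ even}}\lfloor a_i\rfloor\ge P$.* Choose integers $1\le P_t\le a_{2t}$, $t=1,\dots,k$, with sum $P$. Choose independent uniform residues $j_t$ modulo $P_t$, and call $j\ge1$ *admissible for $t$* if $j\equiv j_t$. Use blocks $\zeta_1,\dots,\zeta_{k+1}$, with $z_t=z(e_t,\zeta_t)$. Let $H:=2+\sup|\beta'|\sup\psi$, and set

$$\hat\phi_1:=\sum_{t\le k+1}b(\zeta_t)-\psi(z_1)-H\sum_{t\le k}\int_0^{z_t}\Psi,$$

$$\hat\phi_{2t}:=\sum_{j\text{ admissible for }t}\big[5HP_t\Psi(z_t-5j)-\beta(z_t-5j)\psi(z_{t+1})\big].$$

All other components are zero. The third derivatives are bounded by $C\le Ca_1$ and by $CP_t$, respectively. The staircase in $\hat\phi_{2t}$ is at least $H\int_0^{z_t}\Psi-11HP_t$, so the gap is at most $CP$.

Suppose that $\|\nabla\hat f\|\le1/4$, and write $\nabla_{\zeta_t}\hat f=\nabla b-\theta_t\nabla z_t$. We claim that every $t\le k$ has an admissible $j$ with $|z_t-5j|\le1$. At the first $t$ where this fails,

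$$\theta_t=\psi'(z_t)+H\Psi(z_t)+\sum_{j\text{ admissible for }t}\beta'(z_t-5j)\psi(z_{t+1}).$$

This is nonnegative, and it is at least $2$ when $z_t\ge-2$, which contradicts Lemma 7. The claim gives $\theta_{k+1}=\psi'(z_{k+1})$, so Lemma 7 yields $z_{k+1}>1$.

Declare $e_1$ known. Once $e_t$ is known, declare $e_{t+1}$ known at the first *hit*, meaning a call to $\hat\phi_{2t}$ with $|z_t-5j|<2$ for an admissible $j$. Outside these intervals, $\hat\phi_{2t}$ is locally constant, so its gradient and Hessian vanish. At generic points, the integrals in $\hat\phi_1$ that involve unknown vectors vanish too. The simulation therefore applies, and it suffices to bound the probability that all $k$ hits occur.

Condition on everything except $j_t$ and the position of $\hat\phi_{2t}$ among its own label and those of the zero components. This pair has at least $NP_t/2$ equally likely values. Until the hit, the simulated run does not depend on the pair, and each query tests at most one value.

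So stage $t$ ends within $NP_t/16$ calls of its start with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the stages that end this quickly have $\sum P_t\le P/2$. In that event, completing all stages takes more than $NP/32$ calls. □

*Proof of Corollary 3* Apply Theorem 1, with $\ell_0=\Delta/(\varepsilon K_0)$ in (b) and $K=K_1$ in (c). These choices do not depend on the order of the $L_i$. Markov's inequality turns expected costs into budgets, and Theorem 2 gives the matching lower bounds.

Put $E:=N^{-1/4}\bar L_2^{1/2}\Delta\varepsilon^{-3/2}$; the case $E=0$ is trivial. We have $B_\nu(\ell)\le\bar L_2^2\ell^4/(N\varepsilon^2)$. Taking $\ell=\Delta/(\varepsilon E^{4/5})$ gives $\Gamma_\nu\le2E^{4/5}$, which proves (6). The last claim follows from $E^{4/5}\le1+E$ and $\bar L_{2/5}\le\bar L_2$. □

## 3 Examples

Suppose that $k$ components have constant $L$ and the others are quadratic. Put $\tau:=\Delta(L/N)^{1/2}\varepsilon^{-3/2}$. Minimizing over $\ell$ gives

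$$NK_*=N+k^{5/4}\tau,\qquad\Gamma_0\asymp\min\{k,(k\tau^4)^{1/5}\},\qquad\Gamma_1\asymp\min\{(k\tau^2)^{1/3},(k\tau^4)^{1/5}\}.$$

The bound (2), with the constant $\bar L_2$, has order $N+Nk^{1/4}\tau$. Table 1 lists three regimes.

| $k$ | $\tau$ | Bound of [15] | Known constants | Unknown, with values | Unknown, without values |
|---|---|---|---|---|---|
| $1$ | $N$ | $N^2$ | $N$ | $N$ | $N^{5/3}$ |
| $N^{1/5}$ | $N^{3/4}$ | $N^{9/5}$ | $N$ | $N^{6/5}$ | $N^{47/30}$ |
| $N^{4/9}$ | $N^{4/9}$ | $N^{14/9}$ | $N$ | $N^{13/9}$ | $N^{13/9}$ |

**Table 1** Orders of the number of oracle calls. The last three columns are optimal.

When all $L_i$ are equal, the three complexities coincide with (2).

## 4 Conclusion

We gave a subsampled cubic regularization method that learns its sample sizes and certifies stationarity for the full composite objective. Together with a variant that uses no function values, it attains the optimal number of oracle calls for every vector of Hessian Lipschitz constants in three information settings. An untuned initial length $\ell_0$ costs Algorithm 1 only a logarithmic number of extra passes.

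These results concern oracle calls. The method stores a Taylor model of every component and solves $\Theta(N)$ inexact cubic subproblems per outer iteration, and the lower bounds use high dimension. We make no claim about arithmetic cost or practical performance.

## References

[1] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846, 2022.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[3] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 169:337–375, 2018.

[4] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *ALT*, 2023.

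[5] N. Emmenegger, R. Kyng, and A. N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. In *AISTATS*, 2022.

[6] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[7] M. L. N. Gonçalves. Subsampled cubic regularization method with distinct sample sizes for function, gradient, and Hessian. Preprint.

[8] S. Gratton, S. Jerad, and Ph. L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $\mathcal O(\epsilon^{-3/2})$ complexity bound. *SIAM J. Optim.*, 33(3), 2023.

[9] S. Horváth and P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. In *ICML*, 2019.

[10] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

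[11] D. Pasechnyuk-Vilensky, D. Kamzolov, and M. Takáč. Cubic regularized Newton method with variance reduction for finite-sum non-convex problems. arXiv:2510.08714, 2025.

[12] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63(5), 2015.

[14] Z. Shen, P. Zhou, C. Fang, and A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.

[15] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

[16] B. Zhao, B. Lyu, and M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387, 2022.

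[17] D. Zhou and Q. Gu. Dimension-free complexity bounds for high-order nonconvex finite-sum optimization. In *ICML*, 2022.

[18] D. Zhou, P. Xu, and Q. Gu. Stochastic variance-reduced cubic regularization methods. *J. Mach. Learn. Res.*, 20(134):1–47, 2019.
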